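# Lambda-Policy Iteration with Randomization for Nonmonotone Contractive Models with Infinite Policies: Convergence and Worst-Case Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** When there are finitely many policies, random value iteration steps make $\lambda$-policy iteration converge without monotonicity. We ask whether they still do so when there are infinitely many, and find that the answer depends on why the policy space is infinite. For affine or concave models with $n$ states and arbitrary control sets, any positive probability of value iteration suffices. The expected delay behind the error bound of value iteration is at most $\exp(\exp(O(n)))$, uniformly over the controls and the costs. This order is attained in an explicit parameter range, on problems where value iteration and $\lambda$-policy iteration, run separately, both have bounded delay. With convex in place of concave models, convergence can fail. With infinitely many states, convergence on all affine models for all positive probabilities holds if and only if $\alpha(1+\lambda)\le 1$, where $\alpha$ is the contraction modulus.

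## 1. Introduction

The $\lambda$-policy iteration ($\lambda$-PI) method of Bertsekas and Ioffe (1996) interpolates between value iteration (VI) and policy iteration. Its classical analysis rests on the monotonicity of the dynamic programming (DP) operators. Monotonicity can be lost under approximation, for instance when costs are interpolated with weights of both signs. Bertsekas (2018a,b) proposed a simple remedy: toss a coin at each iteration, and with probability $p$ replace the $\lambda$-PI step by a VI step. The resulting algorithm, $\lambda$-PI with randomization ($\lambda$-PIR), converges with probability one on contractive models with finitely many policies, monotone or not.

Li, Johansson and Mårtensson (2020) took up the case of infinitely many policies, which may arise from infinitely many states or from infinitely many controls. They showed that the algorithm is well posed, and proved convergence under monotonicity, a commutativity assumption and an initial condition. Later work weakens the notion of contraction (Belhenniche et al., 2021; Belhenniche and Chertovskih, 2024). The convergence proofs of Li et al. and of Belhenniche and Chertovskih use monotonicity and apply to every outcome of the coins, so the randomization plays no part in them. For Markov games, where monotone improvement also fails, convergence has been restored by a sufficiently long lookahead (Winnicki and Srikant, 2023) or by testing the Bellman residual (Badger et al., 2025). Neither mechanism is present in $\lambda$-PIR.

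In this paper we ask whether randomization still replaces monotonicity when the policy space is infinite, and at what cost. Our contributions are as follows.

1. With $n$ states, arbitrary controls and concave (in particular, affine) operators, $\lambda$-PIR converges with probability one for every $p>0$ and every starting point. Its expected delay behind the VI error bound is at most $\exp(\exp(O(n)))$ (Theorem 4). No compactness, continuity in the control, or optimality gap is needed. To our knowledge the uniform bound is new even for finitely many policies.
2. The double exponential is attained whenever $\alpha\lambda>(1-\alpha\lambda)^{p(1-p)}$. In the example, VI and $\lambda$-PI are both fast and their random mixture is slow (Theorem 7). A variant shows that concavity cannot be replaced by convexity (Theorem 8).
3. With infinitely many states, the guarantee for every $p>0$ survives exactly when $\alpha(1+\lambda)\le1$. Beyond this threshold it fails already for affine models with two controls per state (Theorem 10).

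Section 2 fixes the setting. Sections 3 and 4 give the upper and lower bounds for finite state spaces, and Section 5 treats infinite ones. Section 6 describes an application to approximate DP (ADP), and Section 7 concludes.

## 2. Preliminaries

We use the abstract DP framework of Bertsekas (2018a), in the notation of Li et al. (2020).

### 2.1 Contractive models

Let $X$ be a state space, $U(x)$ a nonempty control set for each $x\in X$, and $\mathcal M=\prod_xU(x)$ the set of policies. For a positive weight function $v$, let $\mathcal B(X)$ be the Banach space of real functions on $X$ with finite norm $\|J\|=\sup_x|J(x)|/v(x)$. A real-valued mapping $H$ defines
$$(T_\mu J)(x)=H(x,\mu(x),J),\qquad (TJ)(x)=\inf_{u\in U(x)}H(x,u,J).$$
Every *model* in this paper satisfies the following three assumptions.

**Assumption 1 (Well-posedness).** $T$ and all $T_\mu$ map $\mathcal B(X)$ into itself.

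**Assumption 2 (Uniform contraction).** For a given $\alpha\in(0,1)$, we have $\|T_\mu J-T_\mu J'\|\le\alpha\|J-J'\|$ for all $\mu,J,J'$.

**Assumption 3 (Attainability).** Every $J$ has a *greedy* policy, that is, some $\mu$ with $T_\mu J=TJ$.

Then $T$ is also an $\alpha$-contraction, and we denote its fixed point by $J^*$. A model is *monotone*, *affine*, *concave* or *convex* if every function $H(x,u,\cdot)$ has that property. The coefficients of an affine model may have either sign. Inequalities between functions are pointwise, and scalars in them stand for constant functions.

### 2.2 $\lambda$-PIR

Fix $\lambda\in(0,1)$. The $\lambda$ operator is
$$T_\mu^{(\lambda)}J=(1-\lambda)\sum_{\ell\ge1}\lambda^{\ell-1}T_\mu^\ell J .$$
The series converges in norm and defines a contraction of $\mathcal B(X)$ with modulus $\alpha_\lambda=\alpha(1-\lambda)/(1-\alpha\lambda)$ (Li et al., 2020, Section 3).

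Let $\xi_0,\xi_1,\dots\in\{0,1\}$ be independent coins with $\mathbb P(\xi_k=0)=p_k$. Given $J_k$, the algorithm selects a greedy policy $\mu^k$, breaking ties by any rule that depends only on the past, and sets
$$J_{k+1}=\begin{cases}TJ_k&\text{if }\xi_k=0\quad\text{(VI step)},\\ T^{(\lambda)}_{\mu^k}J_k&\text{if }\xi_k=1\quad(\lambda\text{ step}).\end{cases}$$
Thus $p_k\equiv1$ gives VI and $p_k\equiv0$ gives $\lambda$-PI.

Call a model *commutative* if $T_\mu T_\mu^{(\lambda)}=T_\mu^{(\lambda)}T_\mu$ for all $\mu$. Affine models are commutative. The two closest earlier results, neither of which is used below, give $J_k\to J^*$ with probability one in the following cases.

- $\mathcal M$ is finite and $p_k\equiv p\in(0,1)$ (Bertsekas, 2018a, Section 2.5.3).
- The model is monotone and commutative, and $TJ_0\le J_0$. For discounted Markov decision problems the condition on $J_0$ can be dropped (Li et al., 2020, Section 4).

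The next identity is standard for affine models (Bertsekas and Ioffe, 1996).

**Lemma 1.** *In a commutative model, $T_\mu^{(\lambda)}J$ is the unique solution $J'$ of $J'=(1-\lambda)T_\mu J+\lambda T_\mu J'$.*

*Proof.* Splitting off the first term of the series gives $T_\mu^{(\lambda)}J=(1-\lambda)T_\mu J+\lambda T_\mu^{(\lambda)}T_\mu J$. Now commute the operators. The solution is unique because the right side of the equation is a contraction in $J'$. ∎

We measure speed against the VI error bound. The *delay* of a run is
$$\Delta=\inf\big\{d\ge0:\ \|J_k-J^*\|\le\alpha^{k-d}\|J_0-J^*\|\ \text{ for all }k\big\}\in[0,\infty].$$
VI has delay zero, and a finite delay implies geometric convergence.

Replacing $H(x,u,J)$ by $\big(H(x,u,J^*+vJ)-J^*(x)\big)/v(x)$ is an affine change of variables. It preserves the algorithm, the errors and all the properties above. In proving upper bounds we therefore assume $v\equiv1$ and $J^*=0$. All our examples have $v\equiv1$.

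## 3. Convergence of $\lambda$-PIR with finite states

In this section the model is concave and $|X|=n$.

With finitely many policies, every policy that is greedy near $J^*$ has $J^*$ as its fixed point. Bertsekas's proof waits for a run of VI steps to bring the iterate into that neighborhood. With infinitely many controls there may be no such neighborhood. We keep the waiting argument, and show that a $\lambda$ step can fail to contract at only boundedly many scales of the error.

Define
$$\Gamma(J)=\max_{x\in X}\big[2(TJ)(x)-(T(2J))(x)\big].$$
Since $T0=0$ and $T$ is an $\alpha$-contraction, $\Gamma(J)\le2\alpha\|J\|$.

**Lemma 2.** *If $\mu$ is greedy for $J$, then $\|T_\mu0\|\le\Gamma(J)$ and*
$$\|T_\mu^{(\lambda)}J\|\le\alpha_\lambda\|J\|+\frac{\|T_\mu0\|}{1-\alpha\lambda}.$$

*Proof.* Concavity at the midpoint of $0$ and $2J$, together with $T_\mu\ge T$ and $T_\mu J=TJ$, gives
$$0=T0\le T_\mu0\le2T_\mu J-T_\mu(2J)\le2TJ-T(2J).$$
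This proves the first claim. By contraction,
$$\|T_\mu^\ell J\|\le\alpha^\ell\|J\|+\frac{1-\alpha^\ell}{1-\alpha}\|T_\mu0\|.$$
Average with the weights $(1-\lambda)\lambda^{\ell-1}$ and use $(1-\alpha_\lambda)/(1-\alpha)=1/(1-\alpha\lambda)$. ∎

The *level* of $J\ne0$ is the integer $i\in\mathbb Z$ with $\alpha^{i+1}<\|J\|\le\alpha^i$. Call a level *$\delta$-exceptional* if it contains some $J$ with $\Gamma(J)>\alpha\delta\|J\|$.

**Lemma 3.** *For $\delta\in(0,1]$, the number of $\delta$-exceptional levels is at most*
$$\frac{24\,n\,\lceil8/\delta\rceil^n}{\delta(1-\alpha)}.$$

*Proof.* For $x\in X$, $z\in[-1,1]^n$ and $r>0$, put $q_{x,z}(r)=(T(rz))(x)/r$. Each component of $T$ is concave, being an infimum of concave functions, and vanishes at $0$. Hence $q_{x,z}$ is nonincreasing in $r$. By contraction it takes values in $[-\alpha,\alpha]$ and is $\alpha$-Lipschitz in $z$.

Let $\mathcal Z\subset[-1,1]^n$ be a grid of $\lceil8/\delta\rceil^n$ points such that every point of the cube is within $\delta/8$ of $\mathcal Z$. Let $m=\lceil1/(1-\alpha)\rceil$, so that $\alpha^{-m}\ge2$ and $m+1\le3/(1-\alpha)$.

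Suppose that $J$ makes level $i$ exceptional, and write $J=rz'$ with $r=\|J\|$. For some $x$ we have $q_{x,z'}(r)-q_{x,z'}(2r)>\alpha\delta/2$. Replacing $z'$ by a nearest point $z\in\mathcal Z$ changes the left side by at most $\alpha\delta/4$. Since $\alpha^{i+1}<r$ and $2r\le\alpha^{i-m}$, it follows that
$$q_{x,z}(\alpha^{i+1})-q_{x,z}(\alpha^{i-m})>\alpha\delta/4.\tag{1}$$
For fixed $(x,z)$, the left sides of (1) are nonnegative, and their sum over $i\in\mathbb Z$ telescopes to at most $2\alpha(m+1)$. So each of the $n|\mathcal Z|$ pairs $(x,z)$ satisfies (1) for at most $8(m+1)/\delta$ levels. ∎

**Theorem 4.** *Consider a concave model with $n$ states and arbitrary control sets, and let $p_k\ge p>0$ for all $k$. Put*
$$N=n\left\lceil\frac8{\lambda(1-\alpha)}\right\rceil^{n+2},\qquad\kappa=\frac{\log\big(3/(1-\alpha\lambda)\big)}{\log(1/\alpha)}.$$
*For every $J_0$, the iterates of $\lambda$-PIR converge to $J^*$ with probability one, and*
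$$\mathbb E\Delta\le\kappa Np^{-N}.$$
*If $p_k\equiv p$, then also $\limsup_k\|J_k-J^*\|^{1/k}\le\alpha^p\alpha_\lambda^{1-p}$ with probability one.*

*Proof.* Take $\delta=\lambda(1-\alpha)$. By Lemma 3 there are at most $N$ exceptional levels.

A VI step multiplies the norm by at most $\alpha$. By Lemma 2, so does a $\lambda$ step from a nonexceptional level, because
$$\alpha_\lambda+\frac{\alpha\delta}{1-\alpha\lambda}=\alpha .$$
Such steps strictly increase the level or reach $0$, where the iterate then stays. Any other step multiplies the norm by at most $3\alpha/(1-\alpha\lambda)=\alpha^{1-\kappa}$. Hence $\Delta\le\kappa V$, where $V$ is the number of times $k$ at which $J_k$ lies in an exceptional level.

Let $\tau_1,\tau_2,\dots$ be these times in increasing order. If there is no $j$th visit, set $\tau_j=\infty$ and $\xi_{\tau_j}=0$. Each iterate is determined before its coin is tossed. Therefore, given the past at the $(jN+1)$st visit, the $N$ coins
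$$\xi_{\tau_{jN+1}},\dots,\xi_{\tau_{(j+1)N}}$$
are all $0$ with probability at least $p^N$.

If they are all $0$, then $V\le(j+1)N$. Otherwise the level would increase strictly from time $\tau_{jN+1}$ to time $\tau_{(j+1)N+1}$, giving $N+1$ distinct exceptional levels. Thus $\mathbb P(V>jN)\le(1-p^N)^j$ and $\mathbb EV\le Np^{-N}$. This proves the delay bound and the convergence.

For the last claim, fix any $\delta\in(0,1]$. Since $J_k\to0$ and only finitely many levels are $\delta$-exceptional, every sufficiently late $\lambda$ step multiplies the norm by at most $\alpha_\lambda+\alpha\delta/(1-\alpha\lambda)$. Apply the strong law of large numbers to the coins and let $\delta\to0$. ∎

**Remark.** The local fact $\Gamma(J)=o(\|J\|)$ reflects the semismoothness of concave functions (Mifflin, 1977). That property underlies the Newton-type analysis of policy iteration for monotone models (Bokanowski et al., 2009; Gargiani et al., 2022). Counting bad scales by means of a bounded monotone quantity is the principle of quantitative differentiation (Cheeger, 2012). Lemma 3 bounds how many scales are bad without locating them, which makes Theorem 4 both global and uniform.

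**Remark.** For an affine or concave model with $A$ state–control pairs, $\|T_\mu0\|$ takes at most $A$ values. By Lemma 2, a $\lambda$ step can fail to contract by $\alpha$ only if
$$\alpha\lambda(1-\alpha)\|J\|<\|T_\mu0\|\le2\alpha\|J\|.$$
For fixed $\alpha,\lambda,p$, this confines $J$ to $O(A)$ levels, and the same proof gives $\mathbb E\Delta\le\exp(O(A))$. A doubly exponential delay therefore requires exponentially many controls.

## 4. Worst-case delay of $\lambda$-PIR

Throughout this section, $p_k\equiv p\in(0,1)$ and
$$\alpha\lambda>(1-\alpha\lambda)^{p(1-p)}.\tag{2}$$
For each $p$, this holds once $\alpha\lambda$ is close enough to $1$. For a fair coin, $\alpha\lambda\ge3/4$ suffices. Unnamed constants depend only on $\alpha,\lambda,p$.

We build a model in which a $\lambda$ step that follows a VI step enlarges the iterate, while every other step shrinks it. By Lemma 3, this behavior cannot persist over all scales in any fixed direction. We therefore encode the scale in the direction of the iterate, using exponentially many almost disjoint sets of states.

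### 4.1 The construction

*Scales.* By (2), there is $\rho<\alpha\lambda$ with $\rho>(1-\rho)^{p(1-p)}$. Then $\rho>1/2$, so $G=\rho/(1-\rho)>1$. The ratio $\log G/\log(1/\rho)$ is continuous and strictly increasing in $\rho$, so we may choose $\rho$ to make it a quotient $K/L$ of positive integers. Put $r_i=\rho^{i/L}$. Then
$$r_{i+L}=\rho r_i,\qquad r_{i-K}=Gr_i,\qquad L<(K+L)\,p(1-p).\tag{3}$$
The last inequality follows from $(K+L)/L=\log(1-\rho)/\log\rho$.

*Sets.* Let $\varepsilon\in(0,1/2)$ be a constant, to be fixed in Lemma 5. For large $m$ there are $P\ge e^{cm}$ nonempty sets $S_0,\dots,S_{P-1}\subset\{1,\dots,m\}$, with $c=c(\varepsilon)>0$, such that
$$|S_i\cap S_j|\le\varepsilon|S_i|/2\qquad(i\ne j).$$
This is the usual random packing. Form $h=\lfloor m/\lceil4/\varepsilon\rceil\rfloor$ disjoint groups of size $\lceil4/\varepsilon\rceil$, and let each set contain one independent uniform element of each group. By Hoeffding's inequality, a given pair violates the bound with probability at most $e^{-\varepsilon^2h/8}$. So $P=\lfloor e^{\varepsilon^2h/16}\rfloor$ is possible. We take $m$ large enough that $P>L$, and extend the sequence periodically by $S_{i+P}=S_i$.

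*States.* The state space consists of two copies of $\{0,1,\dots,m\}$, and we write $J=(y,z)$ accordingly. Let $e_i$ be the indicator of $S_i\cup\{0\}$ and let $f_i=\max\{e_i,\varepsilon/2\}$. Define the linear functionals
$$\varphi_i(y)=\frac1{1-\varepsilon}\Big(\frac1{|S_i|}\sum_{x\in S_i}y(x)-\varepsilon y(0)\Big).$$
They satisfy
$$\varphi_i(\mathbf 1)=\varphi_i(e_i)=\varphi_i(f_i)=1,\qquad \varphi_i(e_j),\,\varphi_i(f_j)\in\Big[-\frac{\varepsilon}{1-\varepsilon},\,0\Big]\quad\text{if }j\not\equiv i\pmod P.\tag{4}$$

*Operators.* To each label $u=(i,s)$, with $i\ge0$ and $s\in\{-,+\}$, attach a set $\mathcal C_u$, an affine function $\psi_u$ and a positive vector $w_u$. Writing $i'=\max\{i-K,0\}$, these are
$$\mathcal C_{i,-}=\{(-r_ie_i,0)\},\qquad \psi_{i,-}(y,z)=r_i+\varphi_i(y)+\frac{G\varepsilon}{1-\varepsilon}z(0),\qquad w_{i,-}=(Gr_i\mathbf 1,\ r_{i'}f_{i'}),$$
$$\mathcal C_{i,+}=\{(y,r_if_i):0\le y\le Gr_i\},\qquad \psi_{i,+}(y,z)=r_i-\varphi_i(z),\qquad w_{i,+}=\rho r_i(\mathbf 1,\ f_{i+L}).$$
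Every $J\in\mathcal C_{i,s}$ has $r_i\le\|J\|\le Gr_i$. Finally, put $t_i=(-r_{i+L}e_{i+L},0)$ and
$$a_u=\frac{w_u}{\lambda\,\psi_u(t_i+w_u)},\qquad F_uJ=t_i+\psi_u(J)\,a_u .$$

**Lemma 5.** *There are constants $\varepsilon,c_0>0$, independent of $m$, such that the following hold for every $u=(i,s)$.*

*(a) $F_u$ is an affine $\alpha$-contraction, and $c_0r_i\le F_u0\le\alpha r_i$.*

*(b) If $J\in\mathcal C_u$, then $F_uJ=t_i\in\mathcal C_{i+L,-}$, and in particular $F_uJ\le0$. Moreover $F_u^{(\lambda)}J=t_i+w_u$, which lies in $\mathcal C_{i',+}$ if $s=-$ and in $\mathcal C_{i+L,+}$ if $s=+$.*

*(c) If $J\in\mathcal C_{j,s'}$, where $s'\ne s$ or $j\not\equiv i\pmod P$, then $F_uJ\ge c_0r_i$.*

*Proof.* (a) We have $i+L\not\equiv i\pmod P$ and $r_i\le r_{i'}\le Gr_i$. Hence (4) gives, uniformly in $i$ and $m$,
$$\psi_{i,-}(t_i+w_{i,-})=(1+G+O(\varepsilon))\,r_i,\qquad\psi_{i,+}(t_i+w_{i,+})=(1+O(\varepsilon))\,r_i .$$
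Since $G/(1+G)=\rho$, in both cases $a_u$ is positive and all its $y$-entries equal
$$\|a_u\|=\rho/\lambda+O(\varepsilon).$$
The Lipschitz constant of $\psi_u$ is $1+O(\varepsilon)$. As $\rho<\rho/\lambda<\alpha$, we can fix $\varepsilon$ so small that $F_u$ is an $\alpha$-contraction, $\|a_u\|\le\alpha$, and $\|a_u\|-\rho$ is bounded below by a positive constant.

Now $F_u0=t_i+r_ia_u\le\alpha r_i$. Its $y$-entries are at least $(\|a_u\|-\rho)r_i$. The $z$-entries of $w_u$ are at least $\rho\varepsilon r_i/2$, so those of $F_u0$ are also at least a positive constant times $r_i$.

(b) By (4), $\psi_u$ vanishes on $\mathcal C_u$, so $F_uJ=t_i$. By the definition of $a_u$, we have $F_u(t_i+w_u)=t_i+w_u/\lambda$. Thus $t_i+w_u$ solves the equation of Lemma 1.

If $s=-$, the $y$-part of $t_i+w_u$ is $r_i(G\mathbf 1-\rho e_{i+L})$, which lies between $0$ and $Gr_{i'}$. If $s=+$, it is $r_{i+L}(\mathbf 1-e_{i+L})$. The $z$-parts are $r_{i'}f_{i'}$ and $r_{i+L}f_{i+L}$, respectively. This gives the stated memberships.

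(c) It suffices to show $\psi_u(J)\ge r_i$, since then $F_uJ\ge F_u0$. If $s'=s$, this follows from (4). If $s=+$ and $s'=-$, then $z=0$ and $\psi_u(J)=r_i$. If $s=-$ and $s'=+$, it follows from $\varphi_i(y)\ge-G\varepsilon r_j/(1-\varepsilon)$ and $z(0)=r_j$. ∎

Start from $J_0=(-e_0,0)\in\mathcal C_{0,-}$, and suppose that the operator $F_u$ is used whenever $J_k\in\mathcal C_u$. By Lemma 5(b), $J_k\in\mathcal C_{I_k,s_k}$, where $s_k=-$ exactly when $\xi_{k-1}=0$, with the convention $\xi_{-1}=0$. The index follows the recursion of Lindley (1952):
$$I_0=0,\qquad I_{k+1}=\max\{I_k+Z_k,0\},\qquad Z_k=\begin{cases}-K&\text{if }(\xi_{k-1},\xi_k)=(0,1),\\ L&\text{otherwise.}\end{cases}\tag{5}$$

**Lemma 6.** *There are constants $C,\theta>0$ such that the process (5) satisfies $\mathbb P(I_k\ge b)\le Ce^{-\theta b}$ for all $k$ and $b$. With probability one, $I_k=0$ infinitely often.*

*Proof.* Replacing $\xi_{-1}$ by an independent coin can only increase every $I_k$. After this change the $Z_k$ are identically distributed, with mean $L-(K+L)p(1-p)$, which is negative by (3). Those with even indices are independent, and so are those with odd indices.

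Choose $\theta>0$ with $\gamma=(\mathbb Ee^{2\theta Z_0})^{1/2}<1$. Splitting by parity and applying the Cauchy–Schwarz inequality gives
$$\mathbb E\,e^{\theta(Z_j+\dots+Z_{k-1})}\le\gamma^{k-j}.$$
Since $I_k=\max_{0\le j\le k}(Z_j+\dots+Z_{k-1})$, we obtain $\mathbb Ee^{\theta I_k}\le1/(1-\gamma)$. Markov's inequality gives the tail bound.

By the strong law, applied to each parity, the partial sums of the $Z_k$ tend to $-\infty$. So $I_k$ cannot be positive for all large $k$. ∎

### 4.2 Lower bounds

**Theorem 7.** *Under (2), there are constants $c,C>0$ with the following property. For every large $n$ there are an affine model with $n$ states and finitely many controls, and a starting point $J_0$, such that:*

*(a) $\lambda$-PIR has $\mathbb E\Delta\ge\exp(\exp(cn))$, and for each $k\le\exp(\exp(cn))$,*
$$\mathbb P\big(\|J_k-J^*\|\ge c\|J_0-J^*\|\big)\ge\tfrac12;$$

*(b) VI and $\lambda$-PI, started from $J_0$, both have $\Delta\le C$;*

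*(c) the greedy policy is unique at every iterate, for every outcome of the coins.*

*In particular, under (2), the supremum of $\mathbb E\Delta$ over starting points and over affine (or concave) models with $n$ states is $\exp(\exp(\Theta(n)))$.*

*Proof.* Let $n=2m+2$. For odd $n$, add a state with one control, $H=0$ and initial value $0$. Put $M=P-L$ and $\eta=c_0r_M/4$. At every state the controls are the labels $u=(i,s)$ with $0\le i<M$, and one further control $\mathrm{stop}$. Set
$$H(x,u,J)=(F_uJ)(x),\qquad H(x,\mathrm{stop},J)=\eta .$$
By Lemma 5(a), this is an affine model and $F_u(\eta\mathbf 1)\ge4\eta-\alpha\eta>\eta$. Hence $J^*=\eta\mathbf 1$, and $\mathrm{stop}$ is the only greedy control at $J^*$.

Let $J\in\mathcal C_{j,s}$. If $j<M$, Lemma 5 shows that at every state the control $(j,s)$ has a nonpositive value and all other controls have positive values. If $M\le j<P$, Lemma 5(c) shows that $\mathrm{stop}$ is the only greedy control, and either kind of step leads to $J^*$. So, from $J_0=(-e_0,0)$, the iterates follow (5) until $I_k\ge M$ and then move to $J^*$. This proves (c).

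Note that $1\le\|J_0-J^*\|\le2$. Before $J^*$ is reached we have $I_k<M+L$, so $\eta\le r_{I_k}$ and
$$r_{I_k}-\eta\le\|J_k-J^*\|\le(G+1)\,r_{I_k}.\tag{6}$$
For VI, $I_k=kL$. For $\lambda$-PI, $I_k=(k-1)L$ when $k\ge1$. In both cases the error is at most $(G+1)\alpha^{k-1}$, which proves (b).

For (a), use Lemma 6 to choose a constant $b$ with $\mathbb P(I_k\ge b)\le1/4$ for all $k$. Put $k^*=\lfloor e^{\theta M/2}\rfloor$. For large $m$, a union bound gives $\mathbb P(\max_{k\le k^*}I_k\ge M)\le1/4$, and also $\eta\le r_b/2$. By (6), for each $k\le k^*$ the error is at least $r_b/2$ with probability at least $1/2$.

Taking $k=k^*$ gives
$$\Delta\ge k^*-\frac{\log(4/r_b)}{\log(1/\alpha)}$$
with probability at least $1/2$. Since $M$ grows exponentially in $n$, (a) follows. The final statement follows by combining (a) with Theorem 4. ∎

By Lemma 3, a concave model cannot keep reusing the same sets $S_i$ at ever smaller scales. A convex model can.

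**Theorem 8.** *Under (2), there are a convex model with finitely many states and countably many controls, and a starting point, for which $\limsup_k\|J_k-J^*\|\ge1$ with probability one.*

*Proof.* Put $R=\alpha/(1-\alpha)\ge G$. Fix $m$ so large that $2Rr_P<1$ and $Gr_P<c_0$. The controls are all labels $u=(i,s)$ with $i\ge0$, and one further control $\infty$. Set
$$H(x,u,J)=\max\big\{(F_uJ)(x),\ \alpha\|J\|-2\alpha Rr_i\big\},\qquad H(x,\infty,J)=\alpha\|J\| .$$
These functions are convex and $\alpha$-Lipschitz. By Lemma 5(a),
$$-2\alpha Rr_i\le H(x,u,J)-\alpha\|J\|\le\alpha r_i .$$
So $H(x,u,J)\to H(x,\infty,J)$ as $i\to\infty$, and the infimum over the controls is attained. Also $T0=0$, so $J^*=0$.

The ball $\|J\|\le Rr_i$ contains $\mathcal C_u$. It is invariant under $F_u$, because $\alpha R+\alpha=R$. On this ball,
$$F_uJ\ge-\alpha\|J\|\ge\alpha\|J\|-2\alpha Rr_i .$$
Hence the operator of the constant policy $u$ agrees with $F_u$ there, and Lemma 5(b) applies to it.

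Now let $J\in\mathcal C_{j,s'}$ and $u=(i,s)\ne(j,s')$. We claim that $H(x,u,J)>0$ for all $x$. Either Lemma 5(c) applies, or $|i-j|\ge P$, which leaves two cases.

- If $j\le i-P$, then $\|J\|\ge r_j>2Rr_i$, so the second term in the maximum is positive.
- If $j\ge i+P$, then $F_uJ\ge c_0r_i-Gr_j>0$.

Also $H(x,\infty,J)>0$. So $(j,s')$ is the only greedy control at every state, and the iterates from $J_0=(-e_0,0)$ follow (5) forever. By Lemma 6, $\|J_k\|\ge r_0=1$ infinitely often. ∎

## 5. Convergence of $\lambda$-PIR with infinite states

We now allow arbitrary $X$. The positive result uses the commutativity assumption of Li et al. (2020), but neither monotonicity nor concavity.

**Lemma 9.** *Suppose that the model is commutative and $\alpha(1+\lambda)\le1$. There is $C=C(\alpha,\lambda)$ such that, for every outcome of the coins,*
$$\|J_k-J^*\|\le C\|J_j-J^*\|\qquad(k\ge j).$$
*If $\alpha(1+\lambda)<1$, then $J_k\to J^*$ for every outcome.*

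*Proof.* It suffices to prove the bound for $j=0$. Write $\lambda_k=\lambda\xi_k$ and $\delta_{j,k}=\|J_j-J_k\|$. By Lemma 1,
$$J_{k+1}=(1-\lambda_k)T_{\mu^k}J_k+\lambda_kT_{\mu^k}J_{k+1}.\tag{7}$$
Hence $\|J_{k+1}-TJ_k\|\le\alpha\lambda\delta_{k,k+1}$. For any $j$, (7) also gives
$$TJ_k\le T_{\mu^j}J_k\le J_{j+1}+\alpha(1-\lambda_j)\delta_{k,j}+\alpha\lambda_j\delta_{k,j+1}.$$
Combining the two estimates, we have pointwise
$$J_{k+1}-J_{j+1}\le\alpha\lambda\delta_{k,k+1}+\alpha(1-\lambda_j)\delta_{k,j}+\alpha\lambda_j\delta_{k,j+1}.\tag{8}$$

Let $D(m,M)$ be the diameter of $\{J_m,\dots,J_M\}$, and let $d_M=\max_{k<M}\delta_{k,k+1}$. For $0\le m<M$, applying (8) to all ordered pairs $j\ne k$ in $\{m,\dots,M-1\}$ gives
$$D(m+1,M)\le\alpha D(m,M)+\alpha\lambda d_M,\tag{9}$$
$$D(m+1,M)\le\alpha D(m,M-1)+\alpha\lambda D(m,M).\tag{10}$$
For (10), observe that the coefficients in (8) sum to $\alpha(1+\lambda)$. Since $j\ne k$, at most one term involves $J_M$, and its coefficient is at most $\alpha\lambda$.

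Since $\alpha\lambda\le1-\alpha$, (9) implies $D(m+1,M)-d_M\le\alpha(D(m,M)-d_M)$. Together with $D(0,M)\le d_1+D(1,M)$, this yields
$$D(m,M)\le d_M+\frac{\alpha^md_1}{1-\alpha}\qquad(0\le m\le M,\ M\ge1).\tag{11}$$

For $M\ge2$, put $E_m=D(m,M)-d_{M-1}$. Substituting (11), with $M-1$ in place of $M$, into (10) gives
$$E_{m+1}\le\frac{\alpha^{m+1}d_1}{1-\alpha}+\alpha\lambda E_m\qquad(0\le m<M).$$
Let $A=1/((1-\alpha)(1-\lambda))$. The case $m=0$ and the inequality $E_0\le d_1+E_1$ give $E_0\le Ad_1$. Induction then gives $E_m\le A\alpha^md_1$. Taking $m=M-1$, we obtain
$$d_M\le d_{M-1}+A\alpha^{M-1}d_1 .$$
Thus $d_M\le Ad_1/(1-\alpha)$, and by (11), $D(0,M)\le(A+1)d_1/(1-\alpha)$ for all $M$. Finally,
$$(1-\alpha\lambda)d_1\le\|TJ_0-J_0\|\le2\|J_0-J^*\|,$$
which proves the first claim.

If $\alpha(1+\lambda)<1$, then (10) gives $\delta_{k,k+1}\le(\alpha+\alpha\lambda)^kD(0,k+1)\to0$. The second claim follows from
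$$(1-\alpha)\|J_k-J^*\|\le\|TJ_k-J_k\|\le(1+\alpha\lambda)\delta_{k,k+1}.\qquad∎$$

**Theorem 10.** *(a) If $\alpha(1+\lambda)\le1$ and $p_k\ge p>0$, then $\lambda$-PIR converges in norm to $J^*$ with probability one, on every commutative model and from every starting point.*

*(b) If $p_k\equiv p$ and $\alpha(1+\lambda)^{1-p}>1$, there are an affine model with countably many states and two controls per state, and a starting point, for which $\limsup_k\|J_k-J^*\|\ge1$ with probability one.*

*Consequently, $\lambda$-PIR converges with probability one on all affine (or all commutative) models, for all $p\in(0,1)$ and all $J_0$, if and only if $\alpha(1+\lambda)\le1$.*

*Proof.* (a) With $C$ from Lemma 9, choose $\ell$ such that $C\alpha^\ell\le1/2$. With probability one there are infinitely many disjoint blocks of $\ell$ consecutive VI steps. The error at the end of each block is at most half the error at the end of the previous one. Lemma 9 controls the errors in between.

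(b) Choose $b\in(1/2,1)$ so close to $1$ that the numbers
$$q_s=\alpha(2b-1+\lambda s),\qquad s\in\{0,1\},$$
satisfy $q_0^pq_1^{1-p}>1$. Let $X$ be the set of finite binary strings, and write $xs$ for $x$ followed by $s$. Define recursively
$$h_\varnothing=1,\qquad c_x=b\min\{h_x,1\},\qquad h_{xs}=\alpha\big(2c_x-(1-\lambda s)h_x\big).$$
If $0<h_x\le1$, then $h_{xs}=q_sh_x\in(0,2b)$. If $1<h_x<2b$, then again $h_{xs}\in(0,2b)$. So $0<c_x<h_x<2b$ for all $x$.

Let $H(\varnothing,\cdot,\cdot)=0$ and
$$H(xs,0,J)=\alpha J(x),\qquad H(xs,1,J)=\alpha\big(2c_x-J(x)\big).$$
This is an affine model with $J^*=0$. Let $J_0$ be the indicator of the empty string, and put $x_k=\xi_0\cdots\xi_{k-1}$. We show by induction that $J_k$ vanishes on strings of length less than $k$ and that $J_k(x_k)=h_{x_k}$.

This is clear for $k=0$. Assume it for $k$. Control $0$ is the only greedy control at every nonempty string of length at most $k$. By (7) and induction on the length, $J_{k+1}$ vanishes on all strings of length at most $k$. At $x_{k+1}$, control $1$ is the only greedy control, because $h_{x_k}>c_{x_k}$. Since $J_{k+1}(x_k)=0$, (7) gives
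$$J_{k+1}(x_{k+1})=\alpha\big(2c_{x_k}-(1-\lambda\xi_k)h_{x_k}\big)=h_{x_{k+1}},$$
which completes the induction.

By the strong law, $\sum_{j<k}\log q_{\xi_j}\to+\infty$ with probability one. If $h_{x_k}\le1$ for all large $k$, then $\log h_{x_k}$ eventually has the increments $\log q_{\xi_k}$, which is a contradiction. Hence $\|J_k\|\ge h_{x_k}>1$ infinitely often.

For the last statement, note that $\alpha(1+\lambda)>1$ implies the hypothesis of (b) for all small $p>0$. ∎

## 6. Application to ADP

Models with finitely many states, infinitely many controls and no monotonicity arise from higher-order interpolation. Consider a control problem with continuous dynamics $f$, continuous stage cost $g$, compact control sets and discount factor $\beta$. Store the cost estimate on a finite grid $X$, and interpolate it with continuous weights $\omega_y$, $y\in X$. The grid model is
$$H(x,u,J)=g(x,u)+\beta\sum_{y\in X}\omega_y\big(f(x,u)\big)J(y).$$

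Let $\Lambda=\sup_{x'}\sum_y|\omega_y(x')|$ be the Lebesgue constant of the scheme. If $\alpha=\beta\Lambda<1$, this is an affine model satisfying Assumptions 1–3. For example, piecewise quadratic interpolation on a uniform one-dimensional grid has $\Lambda=5/4$ and some negative weights.

With a continuum of controls and negative weights, neither of the earlier results in Section 2.2 applies. Theorem 4 shows that $\lambda$-PIR on the grid model converges to the solution of the discretized Bellman equation, for every $\lambda\in(0,1)$, every $p>0$ and every initial guess. Its asymptotic convergence factor is at most $\alpha^p\alpha_\lambda^{1-p}$, which is smaller than $\alpha$ when $p<1$.

## 7. Conclusions

The two sources of an infinite policy space have different effects on $\lambda$-PIR. For concave models with finitely many states, randomization replaces monotonicity whatever the control sets. The expected delay is at most doubly exponential in the number of states, and the random mixing of two fast methods can attain that order. With infinitely many states, the guarantee for all $p>0$ holds only when $\alpha(1+\lambda)\le1$, and under strict inequality no randomization is needed.

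Two questions are not settled here. We have determined the order of the worst-case delay only under (2), which excludes $\lambda\le1/2$. For infinite state spaces with $\alpha(1+\lambda)>1$, we have not determined the critical value of $p$.
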